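\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Hl}{\underline{H}}
\newcommand{\Hu}{\overline{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\epi}{\operatorname{epi}}

\title{\bf A Finite Convex Decomposition of the Large Deviation Rate Functions of Real, Uniformly Tight Finite-State Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\bf Abstract:}\ Han attached a lower and an upper information-spectrum rate function to a general source, and left open how they are related to cumulant generating functions when they are not convex. We study this question for the arithmetic means of real sources with $w$ hidden states, whose transition and output laws may depend on time arbitrarily. We assume a uniform bound on exponential moments, which is automatic for bounded outputs, and we assume that the two rate functions coincide. The common rate function is then the minimum of at most $(6w+2)2^w$ closed convex functions, and within this class of sources exponential growth in $w$ cannot be avoided. Its graph consists of parts of the Fenchel-Legendre transforms of $w$ state-conditioned cumulant generating functions, and of parts of their supporting lines. It is of Cram\'er-G\"artner-Ellis type if and only if its effective domain is an interval on which it is continuous and has no concave corner. Among the functions that are finite and continuous on a closed interval and infinite elsewhere, we determine exactly which are rate functions of such sources.

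\section{Introduction}

The theorems of Cram\'er and of G\"artner and Ellis obtain a rate function as the Fenchel-Legendre transform of a cumulant generating function, so they produce only convex rate functions. Nonergodic and nonstationary sources need not behave in this way. To treat them, Han \cite{Han} assigned to every sequence of real random variables a pair $\Hl\le\Hu$ of information-spectrum (IS) rate functions. For an exponentially tight sequence, the large deviation principle (LDP) amounts to the equality $\Hl=\Hu$. Under a tightness condition and a convergence condition, Han proved that the cumulant generating function recovers precisely the closed convex hulls of $\Hl$ and $\Hu$. He left open how the functions differ from their hulls, and how they can be reached from cumulant generating functions. His nonconvex example is a mixture of two memoryless sources, whose rate function is the minimum of two convex functions.

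The purpose of this paper is to show that a shape of this kind is forced on a large class of sources. We consider real sources driven by finitely many states and subject to a uniform bound on exponential moments. The transition laws need not converge, recur, mix, or be irreducible. We prove that \emph{if such a source obeys an LDP at all, its rate function is the minimum of finitely many convex functions}, and that their number is bounded in terms of the number of states alone. The restriction comes from the existence of the limit. Without the equality $\Hl=\Hu$, three states are enough to give $\Hl$ a strictly concave arc.

Earlier work on nonstationary chains proves an LDP from assumptions on the transition laws. Sepp\"al\"ainen \cite{Sep} treats randomly chosen transitions, and Dolgopyat and Sarig \cite{DoS} treat uniformly elliptic chains. The closest work is that of Dietz and Sethuraman \cite{DS}. For transition matrices that converge to a possibly reducible limit, with regularity conditions on the approach, they find an explicit rate function. It is a minimum, over the orders in which the irreducible classes are visited, of convex functions. Nonconvex rate functions also arise for mixtures (Dinwoodie and Zabell \cite{DiZ}) and for reducible homogeneous chains (Daures \cite{Dau}). For sequences with no structure, Bryc \cite{Bryc} recovers the rate function from nonlinear test functions, and Borovkov \cite{Bor} obtains a convex local rate function from an essentially smooth truncated cumulant generating function. We know of no earlier description of the possible rate functions when the transition laws are arbitrary.

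In Section \ref{s:tangent} we attach one cumulant generating function to each state. We prove that, on an interval where $\Hl=\Hu$, every tangent of the rate function supports the Fenchel-Legendre transform of one of them. The proof compares the sums at times $n$ and $(1+\eps)n$, as in L\'evy's classical treatment of self-decomposable limit laws. The resulting identity is a Hamilton-Jacobi equation in the form introduced by Barron and Jensen \cite{BJ}, with equality at every subgradient. Section \ref{s:ex} illustrates it on mixed and on nonstationary sources.

Section \ref{s:main} contains the main results for this class of sources: the finite decomposition (Theorem \ref{t:dec}), a local inverse formula (Theorem \ref{t:inv}), and a necessary and sufficient condition for the rate function to be of Cram\'er-G\"artner-Ellis type (Corollary \ref{c:cge}). We then characterize the rate functions that are continuous on a closed interval and infinite elsewhere (Theorem \ref{t:char}), and show that exponentially many convex pieces may be needed (Theorem \ref{t:exp}).

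The proofs are collected in Section \ref{s:proofs}. The idea of covering a planar set by convex sets, after bounding the number of its mutually invisible points, comes from combinatorial geometry; see Breen and Kay \cite{BK}, Perles and Shelah \cite{PS}, and Matou\v{s}ek and Valtr \cite{MV}. Our work lies in obtaining that bound from the tangent formula.

\section{A Tangent Formula for Finite-State Sources}\label{s:tangent}

For a function $f$ on $\R$ we write $f^*(\theta)=\sup_x(\theta x-f(x))$ and $\epi f=\{(x,y)\in\R^2:y\ge f(x)\}$. A convex function is called closed if it is lower semicontinuous. It may take the value $+\infty$.

\begin{definition}[IS rate functions: Han \cite{Han}]
For a sequence $\{Z_n\}_{n=1}^\infty$ of real random variables, put
\begin{align*}
\Hl(x)&=\lim_{\pi\downarrow0}\liminf_{n\to\infty}\frac1n\log\frac1{\Pr\{|Z_n-x|<\pi\}},\\
\Hu(x)&=\lim_{\pi\downarrow0}\limsup_{n\to\infty}\frac1n\log\frac1{\Pr\{|Z_n-x|<\pi\}}.
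\end{align*}
\end{definition}

Both functions are lower semicontinuous. If an LDP holds along a subsequence, its rate function lies between them.

\begin{definition}[Finite-state source]
Let $\cS$ be a set of $w<\infty$ states. For each $i\ge1$, let $P_i$ be a probability kernel from $\cS$ to $\cS\times\R$. The initial state $Y_0$ has an arbitrary law. Given the past, the pair $(Y_i,X_i)$ has the law $P_i(\,\cdot\,|Y_{i-1})$. We put
\[
S_n=X_1+\dots+X_n,\qquad Z_n=S_n/n,
\]
and call $\{Z_n\}_{n=1}^\infty$ a \emph{source with $w$ states}. Expectation for the process started in state $r$ at time $n$ is denoted by $\E_{n,r}$.
\end{definition}

\begin{definition}[$U$-tight]\label{d:U}
The source is \emph{uniformly tight}, or \emph{$U$-tight}, if for every $\theta\in\R$ there are a finite number $\Phi(\theta)$ and a real sequence $\rho_m(\theta)=o(m)$ such that
\begin{equation}\label{e:U}
\log\E_{n,r}\,e^{\theta(S_m-S_n)}\le(m-n)\Phi(\theta)+\rho_m(\theta)\qquad(0\le n<m,\ r\in\cS).
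\end{equation}
\end{definition}

\begin{remark}\label{r:U}
Condition (\ref{e:U}) holds whenever $\sup_{i,r}\E_{i-1,r}\,e^{\theta X_i}<\infty$ for all $\theta$. This covers bounded outputs, and Gaussian outputs with bounded means and variances, whatever the transition probabilities are.

By Chernoff's bound, a $U$-tight source is exponentially tight and satisfies $\Hl\ge\Phi^*$. In particular $\Hl(x)/|x|\to\infty$ as $|x|\to\infty$. The source obeys an LDP exactly when $\Hl=\Hu$ on $\R$ (cf.\ \cite[Corollary 2.1]{Han}). In that case, writing $H$ for the common value, Varadhan's lemma \cite[Theorem 4.3.1]{DZ} gives
\[
\varphi(\theta)\equiv\lim_{n\to\infty}\frac1n\log\E\,e^{n\theta Z_n}=H^*(\theta).
\]
We say that $H$ is of \emph{Cram\'er-G\"artner-Ellis type} if $H=\varphi^*$. This is the same as saying that $H$ is convex.
\end{remark}

The function $\varphi$ sees only the convex hull of $H$. To see more, we condition on the present state and look a short macroscopic time ahead.

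\begin{definition}[State cumulant generating functions]\label{d:psi}
Choose integers $n_k\uparrow\infty$ and numbers $1\ge\eps_l\downarrow0$ such that, for all $r\in\cS$ and $\theta\in\R$, the limits
\begin{equation}\label{e:psi}
\psi_r(\theta)=\lim_{l\to\infty}\lim_{k\to\infty}\frac1{\eps_ln_k}\log\E_{n_k,r}\exp\big[\theta(S_{n_k+\lfloor\eps_ln_k\rfloor}-S_{n_k})\big]
\end{equation}
exist. We call $\psi_r$ $(r\in\cS)$ the \emph{state cumulant generating functions}, and put $I_r=\psi_r^*$.
\end{definition}

For a $U$-tight source, the functions under the limits are convex, vanish at $0$, and have $\limsup_k$ at most $\Phi$. A diagonal argument therefore provides such sequences. Each $\psi_r$ is finite and convex, with $\psi_r(0)=0$. The $\psi_r$ may depend on the sequences, and our results hold for every choice.

We call $\theta$ a \emph{subgradient} of a function $F$ at $x$ if $F(x)<\infty$ and
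\[
F(y)\ge F(x)+\theta(y-x)-o(|y-x|)\qquad(y\to x).
\]
This is the case if $F'(x)=\theta$, and also if $F(y)-\theta y$ has a finite local minimum at $x$.

\begin{theorem}[Tangent formula]\label{t:tan}
Let a finite-state source be $U$-tight, and suppose that $\Hl=\Hu=H$ on an open interval $\Omega$. If $\theta$ is a subgradient of $H$ at $x\in\Omega$, then
\begin{equation}\label{e:tan}
\theta x-H(x)=\psi_r(\theta)\qquad\text{for some }r\in\cS.
\end{equation}
\end{theorem}

\begin{proof}
a) We first derive a recursion for $H$. Let $n$ and $\eps$ run through the sequences of Definition \ref{d:psi}, and put $n'=n+\lfloor\eps n\rfloor$. Let $W^\eps_{n,r}$ have the law of $(S_{n'}-S_n)/n$ for the process started in state $r$ at time $n$. Take these $w$ variables independent of each other and of $(Z_n,Y_n)$. By the Markov property,
\begin{equation}\label{e:split}
S_{n'}/n\quad\text{has the same law as}\quad Z_n+W^\eps_{n,Y_n}.
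\end{equation}

By (\ref{e:U}), all these sequences are exponentially tight. Every exponentially tight sequence has a subsequence that obeys an LDP with a good rate function \cite[Lemma 4.1.23]{DZ}. After a diagonal extraction, we may therefore assume that, at speed $n$, the pair $(Z_n,Y_n)$ has a good rate function $(y,r)\mapsto A_r(y)$, and that each $W^\eps_{n,r}$ has a good rate function, which we write as $u\mapsto\eps L^\eps_r(u/\eps)$. By Varadhan's lemma, the inner limit in (\ref{e:psi}) is
\[
\psi^\eps_r(\theta)=\sup_v\,(\theta v-L^\eps_r(v))\le\Phi(\theta).
\]
Hence for every $K>0$ there is a constant $C_K$, independent of $\eps$ and $r$, with
\begin{equation}\label{e:super}
L^\eps_r(v)\ge K|v|-C_K.
\end{equation}

Good rate functions of independent sequences add. So (\ref{e:split}) and the contraction principle \cite[Theorem 4.2.1]{DZ} give an LDP for $S_{n'}/n$, and hence one for $Z_{n'}$ at speed $n'$. The rate functions of $Z_n$ and of $Z_{n'}$ along our subsequence lie between $\Hl$ and $\Hu$. Therefore, for all $x\in\Omega$,
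\begin{align}
H(x)&=\min_rA_r(x),\label{e:rec0}\\
(1+\eps)H(x)&=\min\big\{A_r(y)+\eps L^\eps_r(v):\ r\in\cS,\ y+\eps v=(1+\eps)x\big\}.\label{e:rec}
\end{align}

b) Let $\theta$ be a subgradient at $x$, and let $(r_\eps,y_\eps,v_\eps)$ attain the minimum in (\ref{e:rec}). Passing to a subsequence, we may assume that $r_\eps=r$ is constant. We have $\eps L^\eps_r(v_\eps)\le2H(x)$, so (\ref{e:super}) gives $\eps v_\eps\to0$. Thus $y_\eps=x+\eps(x-v_\eps)\to x$. Since $A_r(y_\eps)\le(1+\eps)H(x)$, lower semicontinuity and (\ref{e:rec0}) give
\begin{equation}\label{e:active}
A_r(x)=H(x).
\end{equation}
Fix $\eta>0$. For small $\eps$, the subgradient inequality yields
\[
A_r(y_\eps)\ge H(y_\eps)\ge H(x)+\theta_\eps\,\eps(x-v_\eps)
\]
with some $\theta_\eps\in\{\theta-\eta,\theta+\eta\}$. Substitute this into (\ref{e:rec}) and divide by $\eps$ to get
\[
H(x)\ge\theta_\eps(x-v_\eps)+L^\eps_r(v_\eps)\ge\theta_\eps x-\psi^\eps_r(\theta_\eps).
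\]
Letting $\eps\to0$ and then $\eta\to0$, we obtain $\theta x-H(x)\le\psi_r(\theta)$.

c) For the same $r$, choose $u_\eps$ with $\theta u_\eps-L^\eps_r(u_\eps)=\psi^\eps_r(\theta)$. By (\ref{e:super}), these points exist and remain bounded. Put $x_\eps=(x+\eps u_\eps)/(1+\eps)$. Apply the subgradient inequality, then (\ref{e:rec}) at $x_\eps$, and then (\ref{e:active}):
\[
(1+\eps)H(x)+\eps\theta(u_\eps-x)-o(\eps)\le(1+\eps)H(x_\eps)\le H(x)+\eps L^\eps_r(u_\eps).
\]
It follows that $\psi^\eps_r(\theta)\le\theta x-H(x)+o(1)$, which gives the opposite inequality.
\end{proof}

\section{Examples}\label{s:ex}

\noindent{\em A. Mixed sources:}
\medskip

Suppose that the state never changes and that every state has positive probability. In state $r$, let the outputs be i.i.d.\ with an everywhere finite cumulant generating function $\varphi_r$. Then $\psi_r=\varphi_r$ and, as in \cite[Section 3]{Han},
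\[
\Hl=\Hu=\min_rI_r.
\]
Here the whole graph of the rate function lies on the graphs of the $I_r$.

\bigskip
\noindent{\em B. Nonstationary sources:}
\medskip

The following chain is of the kind studied in \cite{DS}. Let $X_i=Y_i\in\{0,1\}$, let $Y_0$ be uniform, and let the state change at time $i$ with probability $e^{-ci}$, where $c>0$. For $0<x<1$, the mean $Z_n$ can be near $x$ only if a change occurs at about time $n\min(x,1-x)$ or later. A single change at that time is enough. Hence
\[
\Hl(x)=\Hu(x)=c\min(x,1-x)\qquad(0\le x\le1).
\]

A change after time $n$ has probability $O(e^{-cn})$, so it does not affect (\ref{e:psi}) once $\eps_l|\theta|<c$. Thus $\psi_0(\theta)=0$ and $\psi_1(\theta)=\theta$. The graphs of $I_0$ and $I_1$ are the single points $(0,0)$ and $(1,0)$. Each of the two edges of the rate function passes through one of them, as (\ref{e:tan}) requires.

This example shows that the rate function need not equal $\min_rI_r$. It also shows that the $\psi_r$ restrict the rate function without always determining it, since they do not depend on $c$.

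\section{Rate Functions and Fenchel-Legendre Transforms}\label{s:main}

Formula (\ref{e:tan}) is Clairaut's differential equation $xH'-H=\psi(H')$, with $w$ possible right-hand sides. The classical solutions of Clairaut's equation are straight lines and their envelope $\psi^*$. In our setting $H$ may jump, and the index $r$ may change infinitely often on a bounded interval. Even so, finitely many convex functions describe $H$.

Put
\[
N_w=(6w+2)2^w.
\]
As in \cite{Han}, the truncation $H_M$ to a compact interval $M$ equals $H$ on $M$ and $+\infty$ elsewhere.

\begin{theorem}[Finite decomposition]\label{t:dec}
Let a source with $w$ states be $U$-tight.

\smallskip\noindent
1) If $\Hl=\Hu=H$ on $\R$, there are $N\le N_w$ closed convex functions $f_1,\dots,f_N$ such that
\[
H(x)=\min\big(f_1(x),\dots,f_N(x)\big)\qquad(x\in\R).
\]
2) If $\Hl=\Hu=H$ on an open interval $\Omega$, then for every compact interval $M\subset\Omega$ the function $H_M$ is the minimum of at most $N_{w+2}$ closed convex functions.
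\end{theorem}

The next theorem identifies the values of $H$. Wherever its graph is curved, $H$ is a Fenchel-Legendre transform of a state cumulant generating function. This includes the points at which $H$ lies strictly above its convex hull.

\begin{theorem}[Inverse formula]\label{t:inv}
Let a finite-state source be $U$-tight, with $\Hl=\Hu=H$ on an open interval $\Omega$. If $x\in\Omega$ and $H(x)<\infty$, then either
\[
H(x)=\sup_\theta\,(\theta x-\psi_r(\theta))\qquad\text{for some }r\in\cS,
\]
or there are $r,r'\in\cS$ and $\theta,\theta'\in\R$ such that, for all $y$ near $x$,
\[
H(y)=\min\big(\theta y-\psi_r(\theta),\ \theta'y-\psi_{r'}(\theta')\big).
\]
\end{theorem}

Han's reduction theorem \cite[Theorem 5.5]{Han} equates the Cram\'er-G\"artner-Ellis property with closed convexity. For our sources, convexity can fail only at a singularity. A \emph{concave corner} is an interior point of $\{H<\infty\}$ at which the left derivative exceeds the right derivative.

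\begin{corollary}[A condition for the Cram\'er-G\"artner-Ellis type]\label{c:cge}
Let a finite-state source be $U$-tight, with $\Hl=\Hu=H$ on $\R$.

\smallskip\noindent
1) We have $H=\varphi^*$ if and only if $\{H<\infty\}$ is an interval on which $H$ is continuous and has no concave corner. In particular, $H=\varphi^*$ if $H$ is finite and differentiable on $\R$.

\smallskip\noindent
2) If the functions $\psi_r$ all coincide, then $H=\varphi^*$.
\end{corollary}

No smoothness of $\varphi$ is assumed here. Part 2) applies to every $U$-tight memoryless source that obeys an LDP.

We now turn to the converse. For continuous rate functions, only one further restriction on the shape is needed. It expresses the conservation of probability, through the identity $\psi_r(0)=0$.

\begin{theorem}[Characterization]\label{t:char}
Let $H$ be finite and continuous on a nonempty closed interval $D\subset\R$, bounded or not, and let $H=+\infty$ outside $D$. There is a $U$-tight finite-state source with $\Hl=\Hu=H$ if and only if the following three conditions hold.

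\smallskip\noindent
1) $H\ge0$, and $H(x)/|x|\to\infty$ as $|x|\to\infty$.

\smallskip\noindent
2) $H$ is the minimum of finitely many closed convex functions.

\smallskip\noindent
3) If $0<H(x)<\infty$, then $x$ is not a local minimum point of $H$, and neither one-sided derivative of $H$ at $x$ is zero.
\end{theorem}

A mixture of $w$ memoryless sources needs at most $w$ convex functions. Nonstationary sources may need many more, because one state can serve distant parts of the graph.

\begin{theorem}[Number of convex pieces]\label{t:exp}
For every $k\ge1$ there is a $U$-tight source with $4k+4$ states such that $\Hl=\Hu$ on $\R$, and such that this function is not the minimum of fewer than $2^k$ convex functions.
\end{theorem}

Thus the best possible bound in Theorem \ref{t:dec} is $2^{\Theta(w)}$.

\begin{remark}\label{r:hyp}
Both hypotheses of Theorem \ref{t:dec} are needed. Let $H\ge0$ be continuous on $[0,1]$ and infinite elsewhere, with $H(0)=0$ and $H(x)/x$ nondecreasing on $(0,1]$. An example is $x(1-e^{-4x})$, which is strictly concave on $[\frac12,1]$ and so is not a finite minimum of convex functions. We show in Section \ref{s:exp} that

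\smallskip\noindent
1) some $U$-tight source with three states has $\Hl=H$;

\smallskip\noindent
2) if $U$-tightness is not required, some source with two states and $0\le Z_n\le1$ has $\Hl=\Hu=H$.
\end{remark}

\begin{remark}
The sources constructed for Theorems \ref{t:char} and \ref{t:exp} are $U$-tight, but their outputs are not uniformly bounded. We make no claim that these two existence results hold over a fixed finite alphabet. The necessary conditions all apply to finite alphabets, by Remark \ref{r:U}.
\end{remark}

\section{Proofs}\label{s:proofs}

\subsection{Two lemmas}

Let $\chi_1,\dots,\chi_w$ be finite convex functions on $\R$. A lower semicontinuous function $F\ge0$ \emph{satisfies the tangent condition} on an open interval $\Omega$ if
\[
\theta x-F(x)\in\{\chi_1(\theta),\dots,\chi_w(\theta)\}
\]
whenever $\theta$ is a subgradient of $F$ at $x\in\Omega$.

\begin{lemma}\label{l:two}
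Let $F$ satisfy the tangent condition on $\Omega$. Let $M\subset\Omega$ be a nondegenerate compact interval on which $F\not\equiv\infty$.

\smallskip\noindent
1) Suppose that, for all $\theta$ in a nonempty open interval $\Theta$, every maximizer of $\theta x-F(x)$ over $M$ is interior to $M$. Then for some $\theta\in\Theta$ there are such a maximizer $x$ and an index $r$ for which $F(x)=\chi_r^*(x)$ and $\theta$ is a subgradient of $\chi_r^*$ at $x$.

\smallskip\noindent
2) At most $2w$ numbers $\theta$ have the following property: $F'(x)=\theta$ at some $x\in M$, and the tangent at $x$ lies on or above $F$ throughout $M$.
\end{lemma}

\begin{proof}
1) The function $h(\theta)=\max_{x\in M}(\theta x-F(x))$ is finite and convex. By the tangent condition, the sets $\{h=\chi_r\}$ cover $\Theta$. Each of them has at most countably many isolated points. So we can find $\theta\in\Theta$ and $r$ such that $\theta$ is a nonisolated point of $\{h=\chi_r\}$, and both $h$ and $\chi_r$ are differentiable at $\theta$. The maximizer is then $x=h'(\theta)=\chi_r'(\theta)$. Hence $\theta$ is a subgradient of $\chi_r^*$ at $x$, and $\chi_r^*(x)=\theta x-\chi_r(\theta)=F(x)$.

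2) Otherwise three such tangents $\ell_i(y)=\theta_iy-\chi_r(\theta_i)$, with $\theta_1<\theta_2<\theta_3$, have the same index $r$. Write $\theta_2=\alpha\theta_1+(1-\alpha)\theta_3$, and let $x$ be the point of tangency of $\ell_2$. By the convexity of $\chi_r$,
\[
F(x)=\ell_2(x)\ge\alpha\ell_1(x)+(1-\alpha)\ell_3(x)\ge F(x).
\]
Thus $\ell_1(x)=\ell_3(x)=F(x)$. If $M$ extends to the right of $x$, then $F\le\ell_1$ gives $\theta_2\le\theta_1$. If $M$ extends to the left of $x$, then $F\le\ell_3$ gives $\theta_2\ge\theta_3$. Both are impossible.
\end{proof}

We shall use the fact that a closed convex function on $\R$ is continuous, as a map into $(-\infty,\infty]$, on the closure of the set where it is finite. We write $F'_-$ and $F'_+$ for one-sided derivatives.

\begin{lemma}\label{l:reg}
Let $H$ be the minimum of finitely many closed convex functions $f_k$, and suppose that $H$ is finite and continuous on an interval $D$. Let $x\in D$ with $x<\sup D$. On some interval $[x,x+\delta]$, $H$ is the minimum of those $f_k$ that are finite and continuous there, equal $H$ at $x$, and have the least right derivative at $x$. Moreover, $H'_+(x)\in[-\infty,\infty)$ exists, and $H'(y)\to H'_+(x)$ as $y\downarrow x$ through points of differentiability.

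The symmetric statements hold on the left. The function $H$ is absolutely continuous on compact subintervals of $D$.
\end{lemma}

\begin{proof}
A function $f_k$ with $f_k(x+)>H(x)$ does not attain the minimum just to the right of $x$. The other functions are finite and continuous on some $[x,x+\delta]$ and equal $H$ at $x$. Among these, one whose right derivative is not the least does not attain the minimum just to the right of $x$ either. This gives the local representation and the existence of $H'_+(x)$.

If $H'(y)$ exists, it is a subgradient of any $f_k$ that attains the minimum at $y$. The subgradients of $f_k$ at $y$ tend to its right derivative at $x$ as $y\downarrow x$. Finally, a continuous convex function on a compact interval is absolutely continuous, so the last assertion follows by compactness.
\end{proof}

\subsection{Proof of Theorem \ref{t:dec}}\label{s:dec}

We prove the following statement.
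\begin{quote}
\emph{If $F\not\equiv\infty$ satisfies the tangent condition on $\R$ with $w$ functions, then $F$ is the minimum of at most $N_w$ closed convex functions.}
\end{quote}
Part 1) then follows from Theorem \ref{t:tan}. For part 2) we may assume $H_M\not\equiv\infty$. The function $H_M$ satisfies the tangent condition on $\R$ if we add to the $\psi_r$ the affine function $\theta\mapsto\theta a-H(a)$ for each endpoint $a$ of $M$ with $H(a)<\infty$.

\medskip\noindent{\em Step 1: Smoothing.}

Fix $\delta>0$ and form the Moreau envelope
\begin{equation}\label{e:moreau}
G(x)=\min_y\Big(F(y)+\frac{(x-y)^2}{2\delta}\Big).
\end{equation}
The function $G(x)-x^2/(2\delta)$ is finite and concave. Hence $G$ is continuous, and $G'_-\ge G'_+$ with equality outside a countable set. Both $G'_\pm(y)$ tend to $G'_-(x)$ as $y\uparrow x$, and to $G'_+(x)$ as $y\downarrow x$. Also, $G$ has a subgradient only where it is differentiable.

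Suppose that $G'(x)=\theta$, and let $y$ attain the minimum in (\ref{e:moreau}). Then $\theta=(x-y)/\delta$, and minimality gives
\[
F(y')\ge F(y)+\theta(y'-y)-\frac{(y'-y)^2}{2\delta}\qquad(y'\in\R).
\]
So $\theta$ is a subgradient of $F$ at $y$. Furthermore $\theta x-G(x)=\theta y-F(y)+\delta\theta^2/2$. Thus $G$ satisfies the tangent condition with the functions $\chi_r(\theta)+\delta\theta^2/2$. Their conjugates, which we denote by $g_r$, are finite, convex and continuously differentiable.

Define the contact sets
\[
K_r=\big\{x:\ g_r(x)=G(x),\ g_r'(x)\in\{G'_-(x),G'_+(x)\}\big\},\qquad K=K_1\cup\dots\cup K_w.
\]
They are closed, by the one-sided limits of $G'_\pm$ noted above. We claim that
\begin{equation}\label{e:concave}
G\text{ is concave on }[a,b]\text{ whenever }(a,b)\cap K=\emptyset.
\end{equation}
If not, a point of the graph lies strictly below the chord over some subinterval $M\subset[a,b]$. Part 1) of Lemma \ref{l:two} applies to the slopes near that of the chord, and gives a point of $K$ interior to $M$.

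\medskip\noindent{\em Step 2: A partial order.}

For points $x<y$ at which $G$ is differentiable, write $x\prec y$ if $G$ lies on or below its chord over $[x,y]$. Suppose that $x\prec y\prec z$. The slope of the first chord is at most $G'(y)$, and the slope of the second is at least $G'(y)$. The two chords therefore form a convex broken line, and $x\prec z$. So $\prec$ is a strict partial order.

For the same reason, linear interpolation of $G$ along a finite chain gives a convex function. Extended by $+\infty$, this function is closed, majorizes $G$, and equals $G$ on the chain.

Next we show that
\begin{equation}\label{e:meet}
\text{if }x_1<\dots<x_{2w+1}\text{ is an antichain, then }(x_1,x_{2w+1})\cap K\ne\emptyset.
\end{equation}
Otherwise $G$ is concave on $[x_1,x_{2w+1}]$ by (\ref{e:concave}). By part 2) of Lemma \ref{l:two}, two of the points then have the same derivative. So $G$ is affine between them, and they are comparable.

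\medskip\noindent{\em Step 3: The size of an antichain.}

Put $b_k=(6w+2)2^k-(4w+2)$, so that $b_0=2w$ and $b_k=2b_{k-1}+4w+2$. We prove by induction on $k$ that \emph{an open interval $J$ meeting at most $k$ of the sets $K_r$ contains no antichain with more than $b_k$ points}. The case $k=0$ follows from (\ref{e:meet}).

Let $k\ge1$, and let $x_1<\dots<x_N$ be an antichain in $J$. We may assume $N\ge4w+2$. Put $a=x_{2w+1}$ and $b=x_{N-2w}$, so that $a<b$. By (\ref{e:meet}), the set $K$ meets both $(x_1,a)$ and $(b,x_N)$.

Since $a\not\prec b$, the function $G$ exceeds its chord somewhere in $(a,b)$. So, for all $\sigma$ near the slope of that chord, every maximizer of $G(x)-\sigma x$ over $[a,b]$ is interior. The maximum is a convex function of $\sigma$, and where it is differentiable the maximizer is unique. Choose such a $\sigma$, different from all the $G'(x_i)$, and let $u$ be the maximizer. Then $u$ is none of the $x_i$, we have $G'_-(u)\ge\sigma\ge G'_+(u)$, and
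\begin{equation}\label{e:top}
G(x)<G(u)+\sigma(x-u)\qquad(x\in[a,b],\ x\ne u).
\end{equation}

We claim that there is an index $r$ such that $K_r$ meets $J$ and
\begin{equation}\label{e:above}
g_r(x)\ge G(u)+G'_-(u)(x-u)\qquad(x\ge u).
\end{equation}
Let $p=\sup(K\cap(x_1,u))$. If $p=u$, some $K_r$ accumulates at $u$ from the left. Then $g_r(u)=G(u)$ and $g_r'(u)=G'_-(u)$, and (\ref{e:above}) follows by convexity. If $p<u$, choose $r$ with $p\in K_r$. Then $g_r'(p)\ge G'_+(p)$, and $G$ is concave on $[p,u]$ by (\ref{e:concave}). For $x\ge u$ we therefore have
\[
g_r(x)\ge G(p)+G'_+(p)(x-p)\ge G(u)+G'_-(u)(x-u),
\]
which proves the claim.

By (\ref{e:top}) and (\ref{e:above}), $g_r>G$ on $(u,b)$. So $(u,b)$ misses $K_r$, and it meets at most $k-1$ contact sets. The mirror image of this argument shows the same for $(a,u)$. Exactly $4w+2$ points of the antichain lie outside $(a,b)$. Hence $N\le2b_{k-1}+4w+2=b_k$.

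Taking $J=\R$ and $k=w$, we see that every antichain has at most $N_w$ points.

\medskip\noindent{\em Step 4: Passage to the limit.}

Let $Q_1\subset Q_2\subset\cdots$ be finite sets of differentiability points of $G$, with dense union. Dilworth's theorem \cite{Dil} states that a finite partially ordered set whose antichains have at most $N$ elements is a union of $N$ chains. So $Q_i$ is a union of $N_w$ chains, some possibly empty. By Step 2, we obtain $N_w$ closed convex epigraphs inside $\epi G$, whose union contains the part of $\epi G$ above $Q_i$. As $i\to\infty$, these unions converge to $\epi G$ in the sense of Painlev\'e and Kuratowski.

Every sequence of closed subsets of $\R^2$ has a subsequence that converges in this sense, possibly to the empty set \cite[Theorem 4.18]{RW}. A limit of convex epigraphs is a closed convex epigraph, and limits commute with finite unions. Hence $\epi G$ is a union of $N_w$ closed convex epigraphs.

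Finally, $G\uparrow F$ as $\delta\downarrow0$, because $F$ is nonnegative and lower semicontinuous. Thus $\epi G$ decreases to $\epi F$, and the same selection argument gives the conclusion for $F$. \qed

\subsection{Proofs of Theorem \ref{t:inv} and Corollary \ref{c:cge}}

\begin{proof}[Proof of Theorem \ref{t:inv}]
Let $\Gamma\subset\R^2$ be the union of the finite parts of the graphs of the $I_r$. It is a closed set. Suppose that $(x,H(x))\notin\Gamma$.

We first show that $H$ is continuous at $x$. The one-sided limits exist by Theorem \ref{t:dec}, and they are at least $H(x)$. By symmetry it is enough to exclude $H(x+)>H(x)$, so assume this inequality. Choose $a<x$ in $\Omega$ as follows. If $H(x-)=H(x)$, let the graph of $H$ over $[a,x]$ miss $\Gamma$. If $H(x-)>H(x)$, let $H\ge H(x)$ on $[a,x]$.

Take a bounded open interval $\Theta$ of positive numbers on which $\theta x-H(x)>\theta a-H(a)$. Then take $b>x$ so close to $x$ that $\theta x-H(x)>\theta y-H(y)$ for all $y\in(x,b]$ and $\theta\in\Theta$. For $\theta\in\Theta$, every maximizer of $\theta y-H(y)$ over $[a,b]$ lies in $(a,x]$, and in the second case it equals $x$. In neither case does it give a point of $\Gamma$. This contradicts part 1) of Lemma \ref{l:two}.

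So $H$ is finite on an interval around $x$, and its graph over that interval misses $\Gamma$. By part 1) of Lemma \ref{l:two}, no point of this graph lies strictly below a chord. Hence $H$ is concave there. By part 2), it has only finitely many slopes near $x$. Thus $H$ is the minimum of at most two of its tangents near $x$, and Theorem \ref{t:tan} gives their form.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:cge}]
1) A closed convex function has the stated properties. Conversely, suppose that $H$ has them but is not convex. Then there are an interval $[a,b]\subset\{H<\infty\}$ and an open interval of slopes $\theta$ for which $H(x)-\theta x$ attains its maximum over $[a,b]$ at an interior point $x_\theta$. The one-sided derivatives exist by Theorem \ref{t:dec} and Lemma \ref{l:reg}, and $H'_-(x_\theta)\ge\theta\ge H'_+(x_\theta)$. There is no concave corner, so $H'(x_\theta)=\theta$. This contradicts part 2) of Lemma \ref{l:two}.

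2) Let $\psi$ be the common function. For each $\theta$, the function $H(x)-\theta x$ attains its minimum, so Theorem \ref{t:tan} gives $H^*=\psi$. The envelope (\ref{e:moreau}) of $H$ then has $G^*(\theta)=\psi(\theta)+\delta\theta^2/2$. By Step 1 of Section \ref{s:dec}, every tangent of $G$ has the form $\theta x-G^*(\theta)$, and so lies below $G$. Hence $G=G^{**}$ on a dense set, and by continuity everywhere. Therefore $H=\sup_\delta G$ is convex.
\end{proof}

\subsection{A method of constructing sources}

Our sources act only at the times $t_j=j^2$. Their probabilities can then be computed by minimizing a cost. Put $\Delta_j=t_j-t_{j-1}$.

A \emph{machine} consists of a finite set of states, an initial state, and a list of \emph{moves} for each state and each time $t_{j-1}$, $j\ge1$. A move $(r',v,c)$ leads to the state $r'$ at time $t_j$, with \emph{velocity} $v\in\R$ and \emph{cost} $c\in[0,\infty)$. Each list must contain a move of cost $0$, and must have $O(j)$ entries.

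A \emph{run} of length $j$ is a sequence of $j$ consecutive moves from the initial state. Its \emph{point} is
\[
(x,y)=\frac1{t_j}\Big(\sum_{i\le j}\Delta_iv_i,\ \sum_{i\le j}c_i\Big).
\]

\begin{lemma}\label{l:machine}
Every machine defines a source with the same states and the following properties.

\smallskip\noindent
1) If every limit of points of runs, with lengths tending to infinity, lies in $\epi H$, then $\Hl\ge H$.

\smallskip\noindent
2) If $(x,y)$ is such a limit, then $\Hl(x)\le y$. If it is the limit of points of runs of all large lengths, then $\Hu(x)\le y$.

\smallskip\noindent
3) The source is $U$-tight if there is a finite function $\Phi\ge0$ with $\theta\Delta_jv-c\le\Delta_j\Phi(\theta)$ for all $\theta$ and all moves at each time $t_{j-1}$. This holds if the velocities are bounded.
\end{lemma}

\begin{proof}
At time $t_j$, the source chooses a move from the list for its current state and time $t_{j-1}$, with probability proportional to $e^{-c}$. It outputs $\Delta_jv$ and changes its state accordingly. At all other times it outputs $0$ and keeps its state.

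The normalizing constant lies between $1$ and $O(j)$. So there are $e^{O(j\log j)}=e^{o(t_j)}$ runs of length $j$, and a run with point $(x,y)$ has probability $e^{-t_jy+o(t_j)}$, uniformly over runs. On that run, $Z_n=(t_j/n)x$ for $t_j\le n<t_{j+1}$. Since $t_{j+1}/t_j\to1$, part 2) follows.

If $\Hl(x)<h<\infty$, the same count provides arbitrarily long runs with abscissa arbitrarily close to $x$ and ordinate at most $h$. A limit of their points has the form $(x,y)$ with $y\le h$. This proves 1).

Under the hypothesis of 3), the conditional expectation of $e^{\theta X_{t_j}}$ given the past is at most $O(j)e^{\Delta_j\Phi(\theta)}$. The sum of the $\Delta_j$ with $n<t_j\le m$ is at most $m-n+2\sqrt m$. Hence (\ref{e:U}) holds with $\rho_m(\theta)=O(\sqrt m\log(m+1))$.
\end{proof}

Three ingredients will be used repeatedly.

First, let $g\ge0$ be closed and convex, with $g\not\equiv\infty$. Fix a sequence that is dense in $\{g<\infty\}$ and that begins with a zero of $g$, if there is one. The \emph{$g$-moves} at time $t_{j-1}$ have as velocities $v$ the first $j$ terms of this sequence, and have costs $\Delta_jg(v)$. By convexity, $g$-moves keep the point of a run inside $\epi g$. If $g(x)<\infty$, we can choose $g$-moves with $(v_j,g(v_j))\to(x,g(x))$.

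Second, a \emph{rest state} has only one move, which leads to itself with velocity $0$ and cost $0$. Resting from time $s$ to time $t$ multiplies the point by $s/t$.

Third, \emph{checkpoints of ratio} $\tau>1$ are times $T_1<T_2<\cdots$, chosen among the positive $t_j$, with $T_{i+1}/T_i\to\tau$. By discarding finitely many, we can make all these ratios as close to $\tau$ as we wish.

\subsection{Proof of Theorem \ref{t:char}}

\noindent{\em Step 1: Necessity.}

Conditions 1) and 2) follow from Remark \ref{r:U} and Theorem \ref{t:dec}. At a finite local minimum, $0$ is a subgradient, so (\ref{e:tan}) gives $H(x)=-\psi_r(0)=0$. If a one-sided derivative vanishes at $x$, Lemma \ref{l:reg} provides points $y\to x$ in $D$ with $H'(y)\to0$. By (\ref{e:tan}), $H(y)=yH'(y)-\psi_{r(y)}(H'(y))\to0$. Hence $H(x)=0$, and 3) holds.

\medskip\noindent{\em Step 2: Reduction to a local problem.}

Assume now 1)--3), and write $H=\min_kf_k$. By 1) and 3), $H$ attains its minimum, and this minimum is $0$. The case where $D$ is a point is trivial, so we exclude it.

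Call a closed convex function $f$ \emph{admissible} if some $U$-tight finite-state source satisfies
\[
H\le\Hl\le\Hu\le f.
\]
A finite mixture of such sources, on the disjoint union of their state sets, is again $U$-tight. Its lower rate function is at least $H$, and its upper rate function is at most the minimum of the corresponding functions $f$. It is therefore enough to write $H$ as a minimum of finitely many admissible functions. By compactness, it suffices to do this near each point of $D$, and on a half-line at each unbounded end of $D$.

\medskip\noindent{\em Step 3: Zeros and unbounded ends.}

Every closed convex $g\ge H$ that has a zero is admissible. To see this, use the machine with one state and the $g$-moves, and apply Lemma \ref{l:machine} with $\Phi=\max(g^*,0)$. This function is finite by 1).

Near a zero $z$ of $H$ in $D$, the function $H$ is the minimum of the $f_k$ that vanish at $z$. These are admissible.

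Suppose that $D$ is unbounded above, and let $z$ be the largest zero of $H$. By convexity and 1), there is $R_0>z$ such that each $f_k$ is either identically infinite on $[R_0,\infty)$, or finite there with $f_k(x)/(x-z)$ increasing to infinity. By Lemma \ref{l:reg}, $H(x)\le\kappa(x-z)$ on $[z,R_0]$ for some $\kappa$. Choose $R\ge R_0$ with $f_k(R)\ge\kappa(R-z)$ for all $k$.

For each $f_k$ that is finite on $[R,\infty)$, define $g_k$ as follows. It equals $f_k$ on $[R,\infty)$, it is affine on $[z,R]$ with $g_k(z)=0$, and it is infinite to the left of $z$. Then $g_k$ is closed and convex, and $g_k\ge H$. So $g_k$ is admissible, and $H=\min_kg_k$ on $[R,\infty)$. The other end is treated in the same way.

\medskip\noindent{\em Step 4: The graph below a point of positive height.}

Let $0<H(x_0)<\infty$, and fix a side of $x_0$ on which $D$ continues. The derivative on that side is nonzero. After reflecting the line if necessary, we may assume that it is positive. By Lemma \ref{l:reg}, there is a nondegenerate compact interval $J_0\subset D$ on that side, with endpoint $x_0$, on which $H$ is positive and strictly increasing. Put $b=\max J_0$.

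The minimum of $H$ over $(-\infty,b]$ is attained below $b$, so it is $0$ by 3). Adding a constant to all outputs translates the rate functions. We may thus assume that the largest zero below $b$ is the origin.

The function $H$ is nondecreasing on $[0,b]$, since otherwise it would have a positive local minimum in $(0,b)$. By 3), Lemma \ref{l:reg} and compactness, $H'$ is bounded below a.e.\ by a positive constant on each interval $[\eta,b]$ with $\eta>0$. Just to the right of $0$, the function $H$ is a minimum of finite convex functions vanishing at $0$. There $H(x)/x$ is bounded and $H(x)\le xH'(x)$ a.e.

Consequently $H(x)\le(x+V)H'(x)$ a.e.\ on $[0,b]$ if $V$ is large. By absolute continuity, we obtain $V,\kappa>0$ such that
\begin{equation}\label{e:mono}
\frac{H(x)}{x+V}\ \text{ is nondecreasing and }\ H(x)\le\kappa x\qquad(0\le x\le b).
\end{equation}

The open set $\mathcal W=\{(x,y):0<x<b,\ y>\kappa x\}$ lies in $\epi H$, and resting preserves it. Moving from time $s$ to time $t$ with velocity $-V$ and no cost replaces the point $(x,y)$ by
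\[
\Pi_\lambda(x,y)=\big(\lambda(x+V)-V,\ \lambda y\big),\qquad\lambda=s/t.
\]
By (\ref{e:mono}), a point of $\epi H$ with $x\in[0,b]$ stays in $\epi H$ under this motion as long as its abscissa is nonnegative.

For $\lambda=V/(x_0+V)$, the point $\Pi_\lambda(x_0,H(x_0))$ lies on the positive vertical axis. For slightly larger $\lambda$, it lies in $\mathcal W$. By continuity, there are numbers $0<\lambda_1<\lambda_2<1$ and a nondegenerate compact interval $J\subset J_0$ with endpoint $x_0$ such that
\begin{equation}\label{e:land}
\Pi_\lambda(x,y)\in\mathcal W\qquad(x\in J,\ y\ge H(x),\ \lambda_1\le\lambda\le\lambda_2).
\end{equation}

\medskip\noindent{\em Step 5: The machine for a point of positive height.}

We show that every truncation $f=(f_k)_J\not\equiv\infty$ is admissible. This will finish the proof, because these truncations have minimum $H$ on $J$, and the side of $x_0$ was arbitrary.

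Since $f>0$, the $f$-moves must be supplemented by a move of cost $0$. We have to keep the runs that take this move inside $\epi H$.

Choose $\tau>1$ and an integer $d$ with $\lambda_1<\tau^{-d}<\tau^{1-d}<\lambda_2$. Then choose checkpoints of ratio $\tau$ such that
\begin{equation}\label{e:timing}
\lambda_1\le s/T_{i+d}\le\lambda_2\qquad(T_i\le s<T_{i+1},\ i\ge1).
\end{equation}
The machine has an initial state, a rest state, and $d$ further states indexed by the residues modulo $d$. The initial state has the $f$-moves, which lead back to itself, and one exit move of cost $0$.

Before time $T_1$, the exit leads to the rest state with velocity $0$. At a time $s\in[T_i,T_{i+1})$, it leads to the state $i\bmod d$ with velocity $-V$. The run stays in that state, with velocity $-V$ and cost $0$, until time $T_{i+d}$. It then passes to the rest state with velocity $0$ and cost $0$. The state $i\bmod d$ is thus vacated just when it is needed again, so these rules depend only on the state and the time.

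A run that has not exited has its point in $\epi f\subset\epi H$. A run that exits at a time $s\ge T_1$ stays in $\epi H$ by (\ref{e:mono}), reaches $\mathcal W$ by (\ref{e:land}) and (\ref{e:timing}), and remains there. Only finitely many runs exit before $T_1$, and their points tend to $(0,0)\in\epi H$. So $\Hl\ge H$ by Lemma \ref{l:machine}. The runs that never exit give $\Hu\le f$. The velocities are bounded, so the source is $U$-tight. \qed

\subsection{Proofs of Theorem \ref{t:exp} and Remark \ref{r:hyp}}\label{s:exp}

\noindent{\em Step 1: The function.}

We place tents on a parabola, in the gaps of a Cantor construction. Put
\[
\ell_j=10^{-j},\qquad C_1=\{\tfrac12\},\qquad C_{j+1}=\{c\pm0.9\,\ell_j:\ c\in C_j\}.
\]
Distinct points of $C_j$ are at least $18\ell_j$ apart. All descendants of $c\in C_j$ lie within $\ell_j$ of $c$. The intervals $(c-0.8\ell_j,\,c+0.8\ell_j)$, for $j\ge1$ and $c\in C_j$, are pairwise disjoint.

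For $c\in C_j$, define two affine functions, both secants of the parabola:
\begin{align*}
a_c^+(x)&=x^2+(x-c+\tfrac12\ell_j)(c+3\ell_j-x),\\
a_c^-(x)&=x^2+(x-c+3\ell_j)(c+\tfrac12\ell_j-x).
\end{align*}
Their difference is $a_c^+(x)-a_c^-(x)=5\ell_j(x-c)$. For $j\le k$ and $c\in C_j$, let
\[
H=\min(a_c^+,a_c^-)\quad\text{on }[c-\tfrac12\ell_j,\,c+\tfrac12\ell_j].
\]
Let $H(x)=x^2$ at the other points of $[0,1]$, and let $H=\infty$ outside $[0,1]$. Then $H$ is continuous on $[0,1]$. Since $a_c^\pm(0)<0$, the ratio $H(x)/x$ is nondecreasing on $(0,1]$. Hence $H$ is nondecreasing on $[0,1]$, and resting preserves $\epi H$.

Let $x<y$ belong to $C_{k+1}$, and let $c\in C_j$ be their last common ancestor. The chord of $H$ over $[x,y]$ has at $c$ the value
\[
c^2+(c-x)(y-c)\le c^2+\ell_j^2<c^2+\tfrac32\ell_j^2=H(c).
\]
So no convex function $f\ge H$ agrees with $H$ at both $x$ and $y$. Since $C_{k+1}$ has $2^k$ points, $H$ is not the minimum of fewer than $2^k$ convex functions.

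\medskip\noindent{\em Step 2: A local description by $2k+1$ convex functions.}

For $1\le j\le k$, put
\[
g_j^\pm(x)=\max\Big(x^2,\ \max_{c\in C_j}a_c^\pm(x)\Big),\qquad
B_j^+=\bigcup_{c\in C_j}[c-0.6\ell_j,\,c],\qquad
B_j^-=\bigcup_{c\in C_j}[c,\,c+0.6\ell_j].
\]
Let $g_0(x)=x^2$, and let $B_0$ be the closure of the part of $[0,1]$ not covered by the $B_j^\pm$. Set all these functions equal to $+\infty$ outside $[0,1]$.

This gives $2k+1$ pairs $(g,B)$. Each $g$ is closed and convex, with $g(0)=0$. Each $B$ is a finite union of nondegenerate closed intervals, and the sets $B$ cover $[0,1]$. The secants $a_c^\pm$ exceed $x^2$ only within $3\ell_j$ of $c$, so different points of $C_j$ do not interfere with each other. With $\eta=\ell_k/10$, it follows that for every pair
\begin{equation}\label{e:local}
g=H\ \text{ on }B,\qquad g\ge H\ \text{ within distance }\eta\text{ of }B.
\end{equation}

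\medskip\noindent{\em Step 3: The machine.}

The plan is to reproduce the graph of $H$ over $B$ at every checkpoint, and to maintain it by $g$-moves until the next one.

Choose checkpoints of some ratio $\tau>1$, and a number $V$, such that
\[
1/V<1-T_i/T_{i+1}<\eta\qquad(i\ge1).
\]
The states are an initial state, a rest state, and two states $\alpha_g,\beta_g$ for each pair $(g,B)$. Their number is $4k+4$. The moves are as follows.

\begin{itemize}
\item The initial state can always stay where it is, with velocity $0$ and cost $0$. At a time $s\in[T_i,T_{i+1})$, put $\xi=V(1-s/T_{i+1})$. If $\xi\in B$, there is also a move to $\alpha_g$, with velocity $V$ and cost $T_{i+1}H(\xi)$.
\item At a checkpoint, $\alpha_g$ has the $g$-moves, leading to $\beta_g$. At other times it leads to itself, with velocity $V$ and cost $0$.
\item At a checkpoint, $\beta_g$ leads to the rest state, with velocity $0$ and cost $0$. At other times it has the $g$-moves, leading to itself.
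\end{itemize}

A run that remains in the initial state has the point $(0,0)$. Consider a run that leaves it at time $s\in[T_i,T_{i+1})$. At a time $t\in(s,T_{i+1}]$, its abscissa is $V(1-s/t)\le\xi$ and its ordinate is at least $H(\xi)$. Its point therefore lies in $\epi H$. At time $T_{i+1}$ the point is $(\xi,H(\xi))=(\xi,g(\xi))$.

From then until time $T_{i+2}$ the point stays in $\epi g$, and its abscissa differs from $\xi$ by at most $1-T_{i+1}/T_{i+2}<\eta$. By (\ref{e:local}) it stays in $\epi H$. Afterwards the run rests. Lemma \ref{l:machine} gives $\Hl\ge H$.

Conversely, let $x\in B$. The available values of $\xi$ become dense in $[0,1]$ as $i\to\infty$. For each time $t_j\in(T_{i+1},T_{i+2}]$, choose a run that leaves the initial state during $[T_i,T_{i+1})$ with $\xi\in B$ and $\xi\to x$, and that then uses $g$-moves with velocities tending to $x$. The points of these runs tend to $(x,g(x))=(x,H(x))$. Hence $\Hu\le H$. The velocities are bounded, so the source is $U$-tight. This proves Theorem \ref{t:exp}. \qed

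\begin{proof}[Proof of Remark \ref{r:hyp}]
For the functions $H$ of the remark, $H$ is nondecreasing on $[0,1]$ and resting preserves $\epi H$.

1) In the machine of Step 3, use the single set $B=[0,1]$ and omit the state $\beta$. At a checkpoint, let $\alpha$ lead directly to the rest state with velocity $0$ and cost $0$. As before, all points lie in $\epi H$. The points $(\xi,H(\xi))$ reached at the checkpoints give $\Hl\le H$.

2) Use only an initial state and a rest state. At time $t_{j-1}$, the initial state may stay, with velocity $0$ and cost $0$. For each $\xi\in\{1/j,2/j,\dots,1\}$, it may also pass to the rest state with velocity $t_j\xi/\Delta_j$ and cost $t_jH(\xi)$. All points lie in $\epi H$, and all the points $(\xi,H(\xi))$ are reached at time $t_j$. Parts 1) and 2) of Lemma \ref{l:machine} give $\Hl=\Hu=H$.
\end{proof}

\end{document}
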